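\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Rc}{\mathring{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\textbf{Unbiased Inference for Partially Observed L\'evy-Process Models Beyond the Monte Carlo Rate}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
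\end{center}

\begin{abstract}
We study Bayesian inference for hidden Markov models whose state solves a L\'evy-driven stochastic differential equation with bounded Lipschitz coefficients. At cost $T$, the debiasing method of Ruzayqat and Jasra has mean square error of order $T^{-1}$ at best. We construct exactly unbiased estimators of the likelihood, and of posterior expectations of the parameter, with variance $O(T^{-1-c})$ for some $c>0$. The driver may be any square-integrable L\'evy process of Blumenthal--Getoor index below two, with or without a Brownian part. No differentiability or ellipticity is needed. For a Lipschitz function of the parameter and all the hidden states, $D$ variables in total, the variance is $O(T^{-1-\min\{c,2/D\}})$. When the number of observations is large enough, a matching lower bound shows that no method has a better rate.
\end{abstract}

\section{Introduction}

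Stochastic differential equations (SDEs) driven by L\'evy processes describe quantities, such as asset prices, that move both continuously and by jumps. Noisy observations of the solution at discrete times give a hidden Markov model (HMM) whose transition kernel can usually be neither evaluated nor sampled. Discretizing the equation makes inference possible but introduces a bias.

Ruzayqat and Jasra \cite{RJ}, building on \cite{CFJLV}, remove this bias by correcting a coarse particle Markov chain Monte Carlo run with coupled particle filters at random levels. Their main estimate \cite[Theorem 4.1]{RJ} bounds the variance of a level difference by
\begin{equation}\label{eq:old}
C\Delta_l^{2\wedge\beta}/N .
\end{equation}
Here $\Delta_l=2^{-l}$, $N$ is the number of particles and $\beta$ is the strong rate of the Euler scheme of \cite{DH}. A particle costs $\Delta_l^{-1}$, so \eqref{eq:old} gives finite variance together with finite expected cost only if $\beta>1$. This leaves out general models with a Brownian part, and stable-like jumps of index at least one. When $\beta>1$, the mean square error at cost $T$ has the usual Monte Carlo order $T^{-1}$.

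We show that $T^{-1}$ can be beaten throughout the range $\beta>0$. Theorem \ref{thm:main} gives unbiased estimators of variance
\[
O(T^{-1-c})\qquad\text{and}\qquad O(T^{-1-\min\{c,2/D\}}).
\]
The first rate applies to the likelihood, the filter and functions of the parameter. The second applies to Lipschitz functions of all $D$ unknowns. The exponent $c>0$ does not depend on the number of observations. For long enough records the second rate is therefore $T^{-1-2/D}$, and by Theorem \ref{thm:lower} this cannot be improved even by a method that knows the posterior exactly. For a fixed parameter, we require no more regularity than \cite{RJ}. For joint inference we also require Lipschitz dependence on a bounded parameter. We use somewhat more information on the L\'evy measure, namely masses of boxes and cubature rules of a fixed degree.

The closest earlier work is as follows. For Lipschitz diffusions, Euler multilevel Monte Carlo \cite{Giles} reaches $T^{-1}$ up to logarithms, and the antithetic method \cite{GS} removes the logarithms for smoother coefficients. For very active jumps, the Gaussian corrections of \cite{Dereich,FGI} improve on \cite{DH}, but their general bounds remain slower than $T^{-1}$. Rates faster than $T^{-1}$ have been obtained for diffusions by adding a suitable control variate to a multilevel estimator \cite{BN}, and by regression under smoothness assumptions \cite{BHNU}. Deterministic rules built from finite Markov chains are studied in \cite{MRY,MY}; their order is limited by the ratio of smoothness to dimension. We know of no earlier rate faster than $T^{-1}$ for Lipschitz coefficients in arbitrary fixed dimension, even without jumps or observations.

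Our estimator computes a coarse approximation exactly and samples only corrections, an idea found in \cite{Bakh,Heinrich,BN}. The level of the correction is randomized as in \cite{McLeish,RG}. To gain from this one needs levels for which variance times cost tends to zero, and whose laws can be tabulated. We build them from two substitutions. Small jumps are replaced by finitely many atoms with the same moments, in the spirit of \cite{Tankov,KOT}. The unpredictable part of an iterated Brownian integral is replaced by noise with nearly the same covariance, as is done for smooth coefficients in \cite{Davie,FL}. The main work is to couple these substitutions across levels, with exact marginals and at low cost, using only Lipschitz continuity.

Section \ref{sec:model} sets out the model and the assumptions. The approximations are defined in Section \ref{sec:approx} and coupled in Section \ref{sec:coupling}. Section \ref{sec:method} assembles the estimator, and Section \ref{sec:results} proves the upper and lower bounds.

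\section{Partially Observed L\'evy-Process Model}\label{sec:model}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\sd(y,y')=1\wedge|y-y'|$. The standard normal distribution function is $\mathsf N$, and $\mathsf N^{-1}$ acts coordinatewise. Constants $C$ may depend on the model, including the number of observations. They do not depend on the level, the budget, the current state or the test function.

For a random vector $e$, the notation
\[
e=\cO_h(a)\qquad\text{means}\qquad |\E e|\le Cha\quad\text{and}\quad\E|e|^2\le Cha^2 .
\]
If $X$ is a square-integrable L\'evy process, $u$ is predictable and $h\le1$, then the It\^o isometry gives $\int_0^hu_s\,dX_s=\cO_h(\sup_s\|u_s\|_2)$. The constant depends only on the mean and variance of $X_1$. Local errors of this form accumulate in the standard way.

\begin{lem}\label{lem:gron}
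Let $(Z_k)$ be adapted to $(\mathcal F_k)$ with $Z_0=0$. Suppose that, conditionally on $\mathcal F_k$, $Z_{k+1}-Z_k=\cO_h(|Z_k|+a_k)$, where $a_k\ge0$ is $\mathcal F_k$-measurable and $\|a_k\|_2\le a$. Then $Z_k=\cO_{kh}(a)$ as long as $kh$ stays bounded.
\end{lem}
\begin{proof}
Expanding the square gives $\E|Z_{k+1}|^2\le(1+Ch)\E|Z_k|^2+Cha^2$, so $\E|Z_k|^2\le Ckha^2$. Summing the conditional means then gives $|\E Z_k|\le Ckha$.
\end{proof}

\subsection{Model}

The parameter $\theta\in\Theta=[0,1]^{d_\theta}$ has prior $\overline\Pi$. The case $d_\theta=0$ is that of a fixed parameter, which is the setting of \eqref{eq:old}. The hidden state in $\R^{d_y}$ solves
\[
dY_t=f_\theta(Y_{t-})\,dX_t,\qquad Y_0=y_0,
\]
where $X$ is an $r$-dimensional L\'evy process. The observation at time $k\in\{1,\dots,n\}$ has likelihood $G_k^{(\theta)}(Y_k)$. The unnormalized and normalized posterior expectations are
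\[
\gamma(\varphi)=\int_\Theta\E\Big[\varphi(\theta,Y_{1:n})\prod_{k=1}^nG_k^{(\theta)}(Y_k)\Big]\overline\Pi(d\theta),\qquad\Pi(\varphi)=\frac{\gamma(\varphi)}{\gamma(1)} .
\]
Put $D=d_\theta+nd_y$, and let $\mathcal A$ be the class of $1$-Lipschitz functions $\varphi:\R^D\to[-1,1]$.

\begin{ass}\label{ass:model}
The maps $(\theta,y)\mapsto f_\theta(y)$ and $(\theta,y)\mapsto G_k^{(\theta)}(y)$ are bounded and Lipschitz, and $C_G^{-1}\le G_k^{(\theta)}\le C_G$ for some $C_G>1$.
\end{ass}

From now on we include $\theta$ in the state, as coordinates that do not move. Functions of $\theta$ are extended by projection onto $\Theta$. The state then has dimension $d=d_\theta+d_y$, starts from $(\theta,y_0)$ with $\theta\sim\overline\Pi$, and solves $dY=f(Y_-)dX$ with $f$ bounded and Lipschitz. Writing $\Phi=\varphi\prod_kG_k$, we have, for $\varphi\in\mathcal A$,
\begin{equation}\label{eq:Phi}
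\gamma(\varphi)=\E\Phi(Y_{0:n}),\qquad|\Phi(y_{0:n})-\Phi(y'_{0:n})|\le C\sum_{k=0}^n\sd(y_k,y_k').
\end{equation}

\subsection{L\'evy Processes}

Let $\nu$ be the L\'evy measure of $X$ and $W=\Sigma^{1/2}B$ its Gaussian part, with $B$ a standard Brownian motion. Either part may vanish.

\begin{ass}\label{ass:levy}
$\int|x|^2\nu(dx)<\infty$, and there is $\alpha\in(1,2)$ such that $\nu(|x|>\delta)\le C\delta^{-\alpha}$ for $0<\delta\le1$.
\end{ass}

The second condition says that the Blumenthal--Getoor index is below two. It holds whenever the strong error bound used in \cite{RJ} gives some $\beta>0$. Indeed, the thresholds there satisfy $\nu(|x|\ge\delta'_l)=2^l$, so
\[
2^l(\delta'_{l+1})^2\le\int_{|x|<\delta_l'}|x|^2\nu(dx)\le C2^{-l\beta},
\]
and any $\alpha\in(1,2)$ with $\alpha\ge2/(1+\beta)$ will do.

Set $b=\E X_1$ and
\[
\sigma=2/\alpha-1\in(0,1),\qquad\kappa=\lceil2/\sigma\rceil,\qquad m=4\kappa,\qquad\delta_j=2^{-j/\alpha}.
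\]
Let $\nu_0$ be the restriction of $\nu$ to $\{|x|_\infty>1\}$. For $j\ge1$ let $\nu_j$ be its restriction to $\{\delta_j<|x|_\infty\le\delta_{j-1}\}$. We call $\nu_j$ the $j$th \emph{band}. By Assumption \ref{ass:levy},
\begin{equation}\label{eq:bands}
\nu_j(\R^r)\le C2^j,\qquad\sum_{i>j}\int|x|^2\nu_i(dx)\le C2^{-\sigma j}.
\end{equation}
Tchakaloff's theorem \cite{BT} states that a finite measure on a compact cube in $\R^r$ has the same moments of degrees $0,\dots,k$ as a positive measure with at most $\binom{k+r}{r}$ atoms in that cube. For $j\ge1$, let $\tilde\nu_j$ be such a cubature rule for $\nu_j$, with $k=2m$ and the cube $\{|x|_\infty\le\delta_{j-1}\}$.

\begin{ass}\label{ass:cost}
Cost is counted in operations on real numbers. The quantities $b$, $\Sigma^{1/2}$ and $\int x\,\nu_0(dx)$ are known, and each of the following has bounded expected cost:
\begin{enumerate}
\item[(i)] arithmetic, rounding, elementary functions, $\mathsf N$, $\mathsf N^{-1}$, a table look-up, a $d\times d$ singular value decomposition, and an evaluation of $f$, $G_k$ or $\varphi$;
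\item[(ii)] a draw from a uniform law, a Poisson law, the prior, or a normalized band;
\item[(iii)] finding the mass of a box under the prior or a band, and finding the rule $\tilde\nu_j$.
\end{enumerate}
\end{ass}

Poisson variables can be drawn in expected time bounded uniformly in their mean \cite[Chapter X]{Devroye}. Item (iii) is the information not used in \cite{RJ}. For the truncated stable measure considered there, the masses and moments of the bands are elementary, and $\tilde\nu_j$ can be taken to be the Gauss rule with $m+1$ nodes.

Assumptions \ref{ass:model}--\ref{ass:cost} are in force from here on.

\section{Numerical Approximations}\label{sec:approx}

Put $q=2r+1$ and $\epsilon_0=\sigma/(q(12d+20))$. At level $l\ge1$ we use
\[
h=\Delta_l,\qquad s=\lfloor\epsilon_0l\rfloor,\qquad M=2^{qs},\qquad K=M^{12d+18},\qquad\vartheta=M^{-1}2^{-s/8}.
\]
A subscript $l$ is added when needed. These quantities change by bounded factors between consecutive levels, and $l^3\vartheta\le C$. Since $M^{12d+20}\le h^{-\sigma}$,
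\begin{equation}\label{eq:par}
\max\{Kh,\,h^{\sigma/8}\}\le M^{-2}\le\vartheta,\qquad(2Kh)^{-1}\in\mathbb N .
\end{equation}
Up to powers of $l$, a level difference will have cost $M/h$ and variance $h\vartheta$. The gain is the factor $M\vartheta=2^{-s/8}$, and it comes from stratification.

\subsection{A Stratified Rule}

A dyadic box is a product of dyadic intervals. Given a dyadic box $Q\subset[0,1]^q$, cut each side into $2^s$ equal parts and draw an independent uniform point in each of the $M$ cells. Let $\mathcal S(\chi;Q)$ be the average of a function $\chi$ over these points. This is Haber's rule \cite{Haber}. It is unbiased for the mean $\chi_Q$ of $\chi$ on $Q$. Let $\mathcal P_k$ denote averaging over the dyadic cubes of side $2^{-k}$.

\begin{lem}\label{lem:strat}
Let $\chi(v,t,v')=\chi_0(\mathsf N^{-1}(v),t,\mathsf N^{-1}(v'))$ for $(v,t,v')\in(0,1)^{r+1+r}$, where $\chi_0$ is locally Lipschitz and $|\chi_0(x)|+|\nabla\chi_0(x)|\le\Lambda(1+|x|)^2$ almost everywhere. Then $\|\chi-\mathcal P_k\chi\|_2^2\le C\Lambda^22^{-k/8}$. If $Q$ is chosen uniformly from a partition of $[0,1]^q$ into dyadic boxes of one shape, then
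\[
\E|\mathcal S(\chi;Q)-\chi_Q|^2\le C\Lambda^2\vartheta,\qquad\E|\mathcal S(\chi;Q)|^4\le C\Lambda^4 .
\]
\end{lem}
\begin{proof}
We have $\int|\chi|^4\le C\Lambda^4$, and the last bound follows by Jensen's inequality. Let $\eta=2^{-\lceil k/4\rceil}$. On $[\eta,1-\eta]^q$ the Lipschitz constant of $\chi$ is at most $C\Lambda\eta^{-1}\log(2/\eta)\le C\Lambda\eta^{-2}$. This region contributes at most $C\Lambda^2\eta^{-4}4^{-k}$ to $\|\chi-\mathcal P_k\chi\|_2^2$. Its complement is a union of dyadic cubes of side $2^{-k}$ with total volume at most $C\eta$. By Cauchy--Schwarz it contributes at most $C\Lambda^2\eta^{1/2}$. This proves the first bound.

Finally, $\E|\mathcal S(\chi;Q)-\chi_Q|^2$ is $M^{-1}$ times the average variance of $\chi$ within a cell. The cells refine the dyadic cubes of side $2^{-s}$, so this average is at most $\|\chi-\mathcal P_s\chi\|_2^2$.
\end{proof}

\subsection{A Numerical Approximation to the L\'evy Process}

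Let $X^j$ be the L\'evy process with mean $b$, Gaussian part $W$ and L\'evy measure
\[
\sum_{i\le j}\nu_i+\sum_{j<i\le\kappa j}\tilde\nu_i .
\]
At mesh $h=\Delta_l$ we use $j=l$ or $j=l+1$. An increment of $X^j$ then has expected cost $O(l)$. The jumps in bands $i\le j$ are drawn one by one, and each atom needs only a Poisson count.

Let $J$ be the uncompensated sum of the jumps in bands $i\le l/2$, and write
\[
X^j_t=b_lt+W_t+J_t+S_t,\qquad b_l=b-\E J_1,
\]
where $S$ is the martingale formed by the other jumps. By \eqref{eq:bands} and Cauchy--Schwarz, for $t\le h$,
\begin{equation}\label{eq:sizes}
\PP(J\text{ jumps in }[0,h])\le Ch^{1/2},\quad|b_l|\le Ch^{-1/4},\quad\E|J_t|^2\le Ch,\quad\E|S_t|^2\le Cth^{\sigma/2}.
\end{equation}

\subsection{A Scheme for the L\'evy-driven SDE}

Define $g_y(x)=f(y+f(y)x)-f(y)$. This function vanishes at $0$, is Lipschitz uniformly in $y$, and satisfies $|g_y(x)-g_{y'}(x)|\le C(1+|x|)|y-y'|$. The scheme imitates the increment of the second Picard iterate,
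\[
P_h(y)=\int_0^hf(y+f(y)X^j_{t-})\,dX^j_t=f(y)X_h^j+\int_0^hg_y(X^j_{t-})\,dX^j_t .
\]
Its difficult part is $R_h(y)=\int_0^hg_y(W_t)\,dW_t$. We write
\[
\Psi_h(y)=\E[R_h(y)\mid B_h],\qquad\Rc_h(y)=R_h(y)-\Psi_h(y),\qquad\mathsf C_h(y)=\E[\Rc_h(y)\Rc_h(y)^\top].
\]
With $\bar g(x)=h^{-1/2}g_y(\sqrt h\,\Sigma^{1/2}x)\Sigma^{1/2}$, Brownian scaling turns $R_h(y)$ into $h\int_0^1\bar g(B_t)dB_t$. The function $\bar g$ vanishes at $0$ and is Lipschitz uniformly in $y$ and $h$. The scheme has three terms.

\paragraph{The explicit term.}
Let $\zeta$ be an independent copy of $W_\tau+J_\tau$, with $\tau$ uniform on $[0,h]$. (Random evaluation times for the drift are also used in \cite{KW}.) Set
\[
\mathcal E(y)=f(y)X_h^j+\int_0^hg_y(J_t)\,dW_t+\int_0^hg_y(W_t+J_{t-})\,dJ_t+h\,g_y(\zeta)b_l .
\]
Both integrals are finite sums, and they vanish if $J$ does not jump.

\paragraph{The conditional mean.}
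With $\mathsf s=\sin(\pi t/2)$ and $\mathsf c=\cos(\pi t/2)$, put
\[
\psi(p,p';t,z)=\pi\,\bar g\big(p+\mathsf s^2(p'-p)+\mathsf{s}\mathsf{c}\,z\big)\big(\mathsf{s}\mathsf{c}\,(p'-p)-\mathsf s^2z\big).
\]
For a standard Gaussian vector $Z$,
\begin{equation}\label{eq:bridge}
\E\Big[\int_0^1\bar g(B_u)dB_u\,\Big|\,B_0=p,\ B_1=p'\Big]=\int_0^1\E\psi(p,p';t,Z)\,dt .
\end{equation}
To see this, condition the Riemann sums of the It\^o integral and use $\E[B_{u+\eta}-B_u\mid B_{[0,u]},B_1]=\eta(B_1-B_u)/(1-u)$. The left side becomes $\int_0^1\E[\bar g(B_u)(p'-B_u)/(1-u)]du$ under the bridge law. The substitution $u=\mathsf s^2$ gives \eqref{eq:bridge}.

We estimate $\Psi_h(y)$ by $\widehat\Psi(y)=h\,\mathcal S(\chi;[0,1]^q)$, where $\chi$ is formed as in Lemma \ref{lem:strat} from $\chi_0(x,t,z)=\psi(0,B_h/\sqrt h;t,z)$. The variable $x$ is unused here. Given $B_h$, the lemma applies with $\Lambda=C(1+|B_h|/\sqrt h)^2$.

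\paragraph{The substitute noise.}
Take new standard Brownian motions $B',B''$ on $[0,1]$ with the same endpoint and independent bridges. Let $I',I''$ be the left Riemann sums of $\int\bar g(B')dB'$ and $\int\bar g(B'')dB''$ with $M^4$ equal steps. Let $\iota$ be an independent Bernoulli variable of mean $M^{-4}$, and set
\[
\rho(y)=\iota\,hM^2(I'-I'')/\sqrt2 .
\]
The sums are computed only if $\iota=1$, so $\rho(y)$ has bounded expected cost.

\medskip
With an independent multiplier $\xi\sim\mathcal N(0,1)$, one step of \emph{scheme} $(l,j)$ is
\[
y\longmapsto y+F(y),\qquad F(y)=\mathcal E(y)+\widehat\Psi(y)+\xi\rho(y).
\]
The random variables used in a step are its \emph{inputs}. Their law does not depend on $y$, and different steps use independent inputs. A step has expected cost $O(l+M)$. We denote by $Y^l$ the scheme $(l,l)$ started from $Y_0$, indexed by time, and put $\gamma^l(\varphi)=\E\Phi(Y^l_{0:n})$.

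\begin{lem}\label{lem:local}
The following hold uniformly in $y,y'$.
\begin{enumerate}
\item[(i)] $F(y)-F(y')=\cO_h(|y-y'|)$ and $F(y)=f(y)X^j_h+\cO_h(\sqrt h)$.
\item[(ii)] $F(y)=P_h(y)-\Rc_h(y)+\xi\rho(y)+\cO_h(\sqrt{h\vartheta})$.
\item[(iii)] $|\E\rho(y)\rho(y)^\top-\mathsf C_h(y)|\le Ch^2\vartheta$, $\E|\rho(y)|^4\le Ch^4M^4$, and
\[
\E|\rho(y)-\rho(y')|^2+\E|\Rc_h(y)-\Rc_h(y')|^2\le Ch\,(h\wedge|y-y'|^2).
\]
\item[(iv)] $\gamma^l(\varphi)\to\gamma(\varphi)$ as $l\to\infty$, for every $\varphi\in\mathcal A$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $A=W+J$.

(i) The expression $F(y)-f(y)X_h^j$ is linear in $g_y$. We claim that it is $\cO_h(a)$ when $g_y$ is replaced by any $u$ with $|u(x)|\le a(1+|x|/\sqrt h)$. The $dW$ integral, $\widehat\Psi$ and $\xi\rho$ are then centred, with second moments at most $Cha^2$. The other two terms add up to
\[
\int_0^hu(A_{t-})\,d(J_t+b_lt)+\Big\{h\,u(\zeta)b_l-\int_0^hu(A_t)b_l\,dt\Big\}.
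\]
The first integrator has mean $b$ and bounded variance. The term in braces is centred, with second moment at most $Ch^{3/2}a^2$. This proves the claim. Apply it to $u=g_y-g_{y'}$ with $a=C|y-y'|$, and to $u=g_y$ with $a=C\sqrt h$.

(ii) The difference $P_h(y)-\mathcal E(y)-R_h(y)$ equals
\begin{align*}
&\int_0^h\big(g_y(X^j_{t-})-g_y(A_{t-})\big)dX^j_t+\int_0^hg_y(A_{t-})\,dS_t\\
&\quad+\int_0^h\big(g_y(A_t)-g_y(W_t)-g_y(J_t)\big)dW_t+\Big\{\int_0^hg_y(A_t)b_l\,dt-h\,g_y(\zeta)b_l\Big\}.
\end{align*}
By \eqref{eq:sizes}, $\E|X^j_t-A_t|^2\le Ch^{1+\sigma/2}$, so the first term is $\cO_h(h^{1/2+\sigma/4})$. The third integrand is at most $C|W_t|\mathbf 1\{J_t\ne0\}$. Hence the last three terms, which are centred, have second moments at most $Ch^{2+\sigma/2}$, $Ch^{5/2}$ and $Ch^{5/2}$. By Lemma \ref{lem:strat}, $\widehat\Psi-\Psi_h$ is centred with second moment at most $Ch^2\vartheta$. Now use \eqref{eq:par}.

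(iii) We have $\E\rho\rho^\top=\frac12h^2\,\E(I'-I'')(I'-I'')^\top$. With exact integrals in place of $I',I''$, this equals $\mathsf C_h(y)$. The Riemann sums have $L^2$ error at most $CM^{-2}$ and bounded fourth moments. This gives the first two bounds. The third follows from the It\^o isometry and $|g_y(x)-g_{y'}(x)|\le C\min\{|x|,(1+|x|)|y-y'|\}$.

(iv) Let $X^l$ and $X$ share $W$ and the bands $i\le l$. Then $X_h^l-X_h=\cO_h(h^{\sigma/2})$. The exact solution started at $y$ has increment $f(y)X_h+\cO_h(\sqrt h)$. By (i) and Lemma \ref{lem:gron}, $\|Y_k^l-Y_k\|_2\le Ch^{\sigma/2}$ for $k\le n$, and \eqref{eq:Phi} applies.
\end{proof}

\subsection{A Finite-State Version}

We next round scheme $(l,l)$ so that its law can be computed exactly. A step has many inputs, but they can be processed one at a time while remembering only a bounded number of partial sums.

\begin{lem}\label{lem:round}
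There is $A_0=A_0(d,r,\alpha)$ with the following property. For each $l$ one can compute from the inputs of $F$, at expected cost $O(l+M)$, a vector $\bar F(y)\in h^3\mathbb Z^d$ with zero $\theta$-coordinates such that, for all $y$,
\begin{equation}\label{eq:round}
\PP\big(|\bar F(y)-F(y)|>Ch^2\big)\le Ch^3 .
\end{equation}
For all $y,y'$, the law of $(\bar F(y),\bar F(y'))$ has finite support and can be computed exactly at cost $Ch^{-A_0}$.
\end{lem}
\begin{proof}
\emph{Representation.} Consider the number of jumps of $J$ in the step, the number of jumps in $\zeta$, and the number of jumps from bands $l/2<i\le l$. The first two are dominated by Poisson variables of mean $Ch^{1/2}$, and the third is Poisson with bounded mean. We cap them at $5$, $5$ and $3l$. This changes $F$ with probability at most $Ch^3$.

Arrange the inputs as independent vectors $\omega_0,\dots,\omega_I$, with $I\le C/h$ and dimensions bounded in terms of $r$:
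\begin{itemize}
\item $\omega_0$ contains $\xi$, $\iota$, $\tau$ and the three counts. It also contains five uniforms, ten jump sizes and seven Gaussian vectors. These generate the jump times of $J$ (as order statistics), the jump sizes of $J$ in time order, the increments of $B$ between these times, and $\zeta$.
\item For $1\le i\le M^4$, $\omega_i$ contains the $i$th increments of independent Brownian motions $B'$ and $\widetilde B$. We take $B''_t=\widetilde B_t+t(B_1'-\widetilde B_1)$.
\item The remaining $\omega_i$ are the $M$ points $(t,z)$ of the stratified rule, the $3l$ possible jump sizes from bands $l/2<i\le l$, and the Poisson counts of the $O(l)$ atoms.
\end{itemize}
With $\Omega_i=\sum_{1\le k\le i\wedge M^4}\omega_k$, the capped increment has the form
\[
\sum_{i=0}^Iu_i(y;\omega_0,\omega_i,\Omega_{i-1},\Omega_I).
\]
Each $u_i$ is built from a bounded number of sums, products, order statistics, square roots, sines, cosines and evaluations of $g_y$. Its coefficients are bounded by a fixed power of $1/h$, up to a constant.

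\emph{Rounding.} Every input coordinate has second moment at most $Ch^{-2\kappa}$. By Chebyshev's inequality, all of them lie in $[-h^{-\kappa-2},h^{-\kappa-2}]$ except with probability $Ch^3$. On this range, with the integer inputs fixed, each $u_i$ is bounded by $Ch^{-a}$ and is $\frac12$-H\"older in its arguments other than $y$, with constant $Ch^{-a}$. Here $a$ is an integer depending only on $\kappa$, and the bounds are uniform in $y$.

Clip each input to this range and round it towards zero to a multiple of $h^{2a+7}$. The rounding leaves integers unchanged. Evaluate the $u_i$ at the rounded inputs, round each value towards zero to $h^3\mathbb Z^d$, and let $\bar F(y)$ be the sum. If no cap or clipping is active, each $\Omega_i$ moves by at most $Ch^{2a+6}$ and each term by at most $Ch^3$. This proves \eqref{eq:round}. The $M^4$ terms belonging to $\rho$ vanish when $\iota=0$, so the expected cost is as stated.

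\emph{Computing the law.} The law of each rounded $\omega_i$ is available by Assumption \ref{ass:cost}. Fix the rounded $\omega_0$ and a candidate value for the last argument $\Omega_I$. As $i$ increases, the triple formed by $\Omega_i$ and the two partial sums, for $y$ and $y'$, is then a Markov chain with known transitions. Its number of states is polynomial in $1/h$. Propagate its law to $i=I$ and keep the states in which $\Omega_I$ equals the candidate. Summing over the candidates and averaging over $\omega_0$ gives the required law at polynomial cost.
\end{proof}

Let $\mathsf E=h^3\mathbb Z^d\cap[-h^{-2},h^{-2}]^d$. Define a chain $\bar Y$ on $\mathsf E$ by moving from $y$ to the point of $\mathsf E$ nearest to $y+\bar F(y)$. It starts at the point of $\mathsf E$ nearest to $Y_0$. We write $\bar Y^y$ when it starts at $y$ instead.

\begin{lem}\label{lem:finite}
If all chains use the same inputs, then for $k\le n$ and $y,y'\in\mathsf E$,
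\[
\E\,\sd(\bar Y_k,Y_k^l)^2\le Ch^2,\qquad\E\,\sd(\bar Y_1^y,\bar Y_1^{y'})\le C\,\sd(y,y')+C\big(1\wedge h(1+|y|)\big).
\]
\end{lem}
\begin{proof}
We may assume that $h$ is small. Let $y\in\mathsf E$ with $|y|\le2/h$. Let $\widetilde Y$ start at $y$ and use the increment $F$ when the event in \eqref{eq:round} occurs, and $\bar F$ otherwise. This increment is $F+\cO_h(h)$. By Lemmas \ref{lem:gron} and \ref{lem:local}(i), $\|\widetilde Y_t-y\|_2\le C$ for $t\le n$. Moreover, the $L^2$ distance from $\widetilde Y_t$ to scheme $(l,l)$ started at any $y''$ is at most $C(h+|y-y''|)$.

There are $n/h$ steps. By Chebyshev's inequality, $\widetilde Y$ leaves $[-h^{-2},h^{-2}]^d$ with probability at most $Ch^3$. By \eqref{eq:round}, it ever uses $F$ with probability at most $Ch^2$. Hence $\widetilde Y=\bar Y^y$ up to time $n$, except with probability $Ch^2$. Both claims follow, since the second is trivial if $|y|>1/h$ or $|y-y'|>1$.
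\end{proof}

\section{Couplings and Unbiased Level Difference Estimation}\label{sec:coupling}

We pass from scheme $(l-1,l-1)$ to $(l-1,l)$ by changing the jumps, and then to $(l,l)$ by halving the mesh.

\subsection{Changing the Jumps}

The coupling below stores the accumulated difference between true and atomic jumps in a small auxiliary vector $U$, which remains independent of the atomic jumps. It can be viewed as a coupling version of Krylov's method of shaking the coefficients \cite{Krylov}.

Put $\eta=h^{2/m}/4$ and $\epsilon=C_0\delta_l/\eta$, where $C_0>0$ is such that $|f(y)x|\le\eta\epsilon$ whenever $|x|_\infty\le\delta_l$. Let $\phi$ be the probability density on $\R^d$ proportional to $(1-|u|^2/\epsilon^2)_+^m$. Let $\mu$ and $\tilde\mu$ be the normalizations of $\nu_{l+1}$ and $\tilde\nu_{l+1}$. If this band is empty, the next algorithm is never called.

\begin{alg}[Coupling one jump]\label{alg:jump}\leavevmode
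\begin{enumerate}
\item \textbf{Input:} a matrix $\mathsf f=f(y)$ and a vector $U$.
\item Draw $x\sim\mu$ independently and put $V=U+\mathsf fx$.
\item If $|V|\le(1-\eta)\epsilon$, draw $x'$ from the law proportional to $\phi(V-\mathsf fx')\tilde\mu(dx')$ and put $U'=V-\mathsf fx'$.
\item Otherwise declare a \emph{failure}, and draw $(x',U')\sim\tilde\mu\otimes\phi$ repeatedly until $|U'+\mathsf fx'|>(1-\eta)\epsilon$.
\item \textbf{Output:} $x$, $x'$ and $U'$.
\end{enumerate}
\end{alg}

Step 4 is the rejection step familiar from maximal couplings \cite{Thorisson}.

\begin{lem}\label{lem:jump}
If $U\sim\phi$, then $(x',U')\sim\tilde\mu\otimes\phi$, a failure has probability at most $Ch^2$, and the expected cost is bounded.
\end{lem}
\begin{proof}
For $|v|\le(1-\eta)\epsilon$, the map $x\mapsto\phi(v-\mathsf fx)$ is a polynomial of degree at most $2m$ on $\{|x|_\infty\le\delta_l\}$. On this ball the density of $V$ is therefore
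\[
\int\phi(v-\mathsf fx)\mu(dx)=\int\phi(v-\mathsf fx')\tilde\mu(dx').
\]
So Step 3 produces exactly the restriction of $\tilde\mu\otimes\phi$ to $\{|U'+\mathsf fx'|\le(1-\eta)\epsilon\}$, and Step 4 produces the rest. The failure probability equals the acceptance probability in Step 4, so the unconditional expected number of trials is at most one. A failure requires $|U|>(1-2\eta)\epsilon$, which has probability at most $C\eta^m\le Ch^2$.
\end{proof}

\begin{prop}\label{prop:jump}
Schemes $(l,l+1)$ and $(l,l)$ can be sampled jointly from a common starting point, at expected cost $C(l+M)/h$, so that their paths satisfy $\E|Y_k-Y_k'|^2\le Ch\vartheta$ for $k\le n$.
\end{prop}
\begin{proof}
The schemes share all inputs except the jump sizes in band $l+1$ and the bands $\kappa l<i\le\kappa(l+1)$. The latter appear only in $Y$. These inputs enter only through the term $f(y)X_h^j$. The band $l+1$ has the same mass and mean in both schemes, so its counts and compensator are shared.

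Draw $U_0\sim\phi$. For the $i$th jump in band $l+1$, run Algorithm \ref{alg:jump} with $U_{i-1}$ and $\mathsf f_i$, the value of $f(Y')$ at the start of the current step. This returns $(x_i,x_i',U_i)$. Give $x_i$ to $Y$ and $x'_i$ to $Y'$.

Condition on all shared inputs. Then $\mathsf f_i$ is a function of $x_1',\dots,x'_{i-1}$. By induction and Lemma \ref{lem:jump}, $(x'_1,\dots,x'_i,U_i)\sim\tilde\mu^{\otimes i}\otimes\phi$. So both schemes have the correct law, and each call fails with conditional probability at most $Ch^2$. If there are $N$ calls and $N_f$ failures, then
\[
\E N_f^2\le\E[NN_f]\le Ch^2\,\E N^2\le C .
\]
Let $e_t$ be the sum of $\mathsf f_i(x_i-x_i')$ over the steps completed by time $t$. A summand equals $U_i-U_{i-1}$ unless its call fails, and then it differs from $U_i-U_{i-1}$ by at most $3\epsilon$. Hence $|e_t|\le2\epsilon+3\epsilon N_f$ and $\|e_t\|_2\le C\epsilon$.

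Put $Z_t=Y_t-Y'_t-e_t$, and let $F$ be the increment of scheme $(l,l+1)$. Then $Z_{t+h}-Z_t$ equals $F(Y_t)-F(Y_t')$ plus $f(Y_t')$ times the compensated increment of the extra bands. That increment is $\cO_h(h)$, because $\sigma\kappa\ge2$. The inputs of $F$ are independent of everything generated before time $t$. Lemmas \ref{lem:local}(i) and \ref{lem:gron} therefore give $\|Z_t\|_2\le C(\epsilon+h)$. Finally,
\[
\epsilon^2\le Ch^{1+\sigma-4/m}\le Ch^{1+\sigma/2}\le Ch\vartheta.\qedhere
\]
\end{proof}

\subsection{Extracting a Gaussian Vector}

To halve the mesh we must turn a sum of many small terms into an exactly Gaussian vector close to it. We use two published inequalities.

For positive semidefinite $d\times d$ matrices, the Powers--St{\o}rmer inequality \cite{PS} bounds $|\sV^{1/2}-\sV'^{1/2}|^2$ by the trace norm of $\sV-\sV'$. Thus
\begin{equation}\label{eq:PS}
|\sV^{1/2}-\sV'^{1/2}|^2\le\sqrt d\,|\sV-\sV'| .
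\end{equation}
If a sum $S$ of $k$ independent fair signs and $Z\sim\mathcal N(0,1)$ are coupled through their quantiles, Tusn\'ady's inequality \cite{Massart} gives
\begin{equation}\label{eq:Tus}
|S-\sqrt k\,Z|\le2+Z^2/4 .
\end{equation}
Such a $Z$ is computed from $S$ and an independent uniform variable in $O(k)$ operations.

We also use polar decomposition. A matrix $A$ with $d$ rows, padded with zero columns if necessary, can be written as $A=(AA^\top)^{1/2}O$ with $OO^\top=I_d$. The cost is linear in the number of columns. If $\xi$ is a standard Gaussian vector independent of $A$, then so is $O\xi$, and $A\xi=(AA^\top)^{1/2}O\xi$. Conversely, if $Z$ and $\xi'$ are standard Gaussian vectors independent of each other and of $A$, then
\begin{equation}\label{eq:lift}
\xi=O^\top Z+(I-O^\top O)\xi'
\end{equation}
is standard Gaussian, is independent of $A$, and satisfies $A\xi=(AA^\top)^{1/2}Z$.

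\begin{lem}\label{lem:gauss}
Let $(\mathcal H_j)_{j=0}^L$ be a filtration. For each $1\le j\le L$, let $a_{1j},\dots,a_{Kj}$ be independent $\mathcal H_{j-1}$-measurable vectors in $\R^d$, with $K^{-1}\sum_k\E|a_{kj}|^4\le\Lambda$ and $\Lambda\ge1$. Let $\xi_{1j},\dots,\xi_{Kj}$ be i.i.d., $\mathcal H_j$-measurable and independent of $\mathcal H_{j-1}$, and either all fair signs or all standard normal. Put $\sV=\sum_{k,j}\E a_{kj}a_{kj}^\top$.

From the array, an independent copy of it and independent uniforms, one can compute $Z\sim\mathcal N(0,I_d)$ in $O(LK\log2K)$ operations, without knowing $\sV$ or $\Lambda$, such that
\[
\E\Big|\sum_{k,j}\xi_{kj}a_{kj}-\sV^{1/2}Z\Big|^2\le CL^2\Lambda K^{1-1/(2d+3)} .
\]
\end{lem}
\begin{proof}
Let $\eta=K^{-1/(2d+3)}$. We first construct, for each $j$, an $\mathcal H_{j-1}$-measurable matrix $\sV_j$ and a standard Gaussian vector $Z_j$ with
\begin{equation}\label{eq:oneround}
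\E\Big|\sum_k\xi_{kj}a_{kj}-\sV_j^{1/2}Z_j\Big|^2+\E\Big|\sV_j-\sum_k\E a_{kj}a_{kj}^\top\Big|\le C\Lambda K\eta .
\end{equation}
After adding the auxiliary variables to the filtration, $Z_j$ will be $\mathcal H_j$-measurable and independent of $\mathcal H_{j-1}$. Note that $\sum_ka_{kj}a_{kj}^\top$ is within $\sqrt{\Lambda K}\le\Lambda K\eta$ of its mean in $L^2$. For normal multipliers, take $\sV_j$ to be this sum and use polar decomposition.

For signs, let $[a]$ be $a$ rounded towards zero to $\eta\mathbb Z^d$ if $|a|\le1/\eta$, and $0$ otherwise. Then
\[
|a-[a]|^2+|aa^\top-[a][a]^\top|\le C\eta(1+|a|^4).
\]
Take $\sV_j=\sum_k[a_{kj}][a_{kj}]^\top$ and group the indices $k$ by the value $v=[a_{kj}]$. If a group has $k_v$ members, couple its sum of signs with $\sqrt{k_v}\,Z^v$ as in \eqref{eq:Tus}. Given $\mathcal H_{j-1}$, the resulting errors are independent and centred, with bounded variance. Their contribution to \eqref{eq:oneround} is at most $C\sum_v|v|^2\le C\eta^{-2d-2}=CK\eta$. Polar decomposition gives $\sum_vv\sqrt{k_v}\,Z^v=\sV_j^{1/2}Z_j$, and \eqref{eq:oneround} follows.

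The vectors $Z_1,\dots,Z_L$ are independent, but $\sV_j$ may depend on the earlier ones. We therefore compute matrices $\sV'_j$ in the same way from the independent copy, and define $Z$ by polar decomposition:
\[
\sum_j\sV_j'^{1/2}Z_j=\Big(\sum_j\sV'_j\Big)^{1/2}Z .
\]
Then $Z$ is standard Gaussian and independent of the copy. By \eqref{eq:PS} and \eqref{eq:oneround}, replacing $\sV_j$ by $\sV_j'$ causes a mean square error of at most $C\Lambda K\eta$ for each $j$. Replacing $\sum_j\sV'_j$ by $\sV$ causes one of at most $CL\Lambda K\eta$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Halving the Mesh}

Let $l\ge2$ and $h=\Delta_l$. Call scheme $(l,l)$ \emph{fine} and scheme $(l-1,l)$ \emph{coarse}. They share $X^l$ and $B$, and for the moment all other inputs are independent.

Consider one coarse step $[0,2h]$ from a point $y$. Superscripts $1,2$ refer to the two fine steps, and $c$ refers to the coarse step. Define
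\[
F^f(y)=F^1(y)+F^2(y+F^1(y)),\qquad F^\circ(y)=F^c(y)-\xi^c\rho^c(y).
\]
The step is \emph{exceptional} if it contains a jump from a band $i\le l/2$. This has probability at most $Ch^{1/2}$. On any other step, the coarse scheme uses $B$ only through $B_{2h}$.

We now express $F^f-F^\circ$, up to a small error, in the form required by Lemma \ref{lem:gauss}. Write $B_h=B_{2h}/2+\sqrt{h/2}\,\mathsf N^{-1}(v)$, where $v$ is uniform on $[0,1]^r$ and independent of $B_{2h}$. With $w=B_{2h}/\sqrt h$ and $p=w/2+x/\sqrt2$, put
\[
\chi_0(x,t,z)=\psi(0,p;t,z)+\psi(p,w;t,z).
\]
Given $w$, Lemma \ref{lem:strat} applies with $\Lambda=C(1+|w|)^2$. By \eqref{eq:bridge}, integrating $h\chi$ over its last $r+1$ coordinates gives $\E[R_{2h}(y)\mid B_h,B_{2h}]$. Set
\[
\Upsilon=\E[R_{2h}(y)\mid B_h,B_{2h}]-\Psi_{2h}(y).
\]
Let $\xi_1,\dots,\xi_{rl}$ be the first $l$ binary digits of the coordinates of $v$, in a fixed order and written as signs. Fixing $\xi_1,\dots,\xi_{j-1}$ and setting $\xi_j=\pm1$ determines two dyadic boxes $Q_j^\pm\subset[0,1]^q$. Using new stratified points, define
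\[
a_j^*=\frac h2\big(\chi_{Q_j^+}-\chi_{Q_j^-}\big),\qquad a_j=\frac h2\big(\mathcal S(\chi;Q_j^+)-\mathcal S(\chi;Q_j^-)\big).
\]
Then $\sum_{j\le rl}\xi_ja_j^*=\E[\Upsilon\mid w,\xi_1,\dots,\xi_{rl}]$, and $a_j$ is conditionally unbiased for $a_j^*$. By Lemma \ref{lem:strat} and \eqref{eq:par},
\begin{equation}\label{eq:haar}
\E\Big|\Upsilon-\sum_{j\le rl}\xi_ja_j^*\Big|^2\le Ch^2\vartheta,\qquad\E|a_j-a_j^*|^2\le Ch^2\vartheta .
\end{equation}
With $\tilde y=y+f(y)W_h$, add two more terms:
\[
(\xi_{rl+1},a_{rl+1})=(\xi^1,\rho^1(y)),\qquad(\xi_{rl+2},a_{rl+2})=(\xi^2,\rho^2(\tilde y)).
\]
On an exceptional step, set every $a_j=0$ instead, and use new independent variables for the $\xi_j$. Let $\Xi(y)=\sum_j\xi_ja_j$. It is centred, and
\begin{equation}\label{eq:mom}
\E|\Xi(y)|^2\le Ch^2,\qquad\E|a_j|^4\le Ch^4M^4 .
\end{equation}

\begin{lem}\label{lem:step}
Uniformly in $y$,
\begin{gather}
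F^f(y)=F^\circ(y)+\Xi(y)+\cO_h(\sqrt{lh\vartheta}),\label{eq:A}\\
\Big|\sum_j\E a_ja_j^\top-\E\rho^c(y)\rho^c(y)^\top\Big|\le Clh^2\vartheta .\label{eq:B}
\end{gather}
\end{lem}
\begin{proof}
Let $y^+=y+f(y)X_h^l$. By Lemma \ref{lem:local}(i), $F^2(y+F^1(y))=F^2(y^+)+\cO_h(h)$. On $[h,2h]$ the integrands of $P_{2h}(y)$ and $P_h^2(y^+)$ differ by at most $C|X_h^l||X^l_{t-}-X^l_h|$. Hence $P_{2h}(y)=P_h^1(y)+P_h^2(y^+)+\cO_h(h)$. Applying Lemma \ref{lem:local}(ii) to all three steps, we obtain
\begin{equation}\label{eq:three}
F^f(y)-F^\circ(y)=\Rc_{2h}(y)-\Rc_h^1(y)-\Rc_h^2(y^+)+\xi^1\rho^1(y)+\xi^2\rho^2(y^+)+\cO_h(\sqrt{h\vartheta}).
\end{equation}
All further errors are centred, so it is enough to bound their second moments.

By \eqref{eq:sizes}, $\E[h\wedge|y^+-\tilde y|^2]\le Ch^{1+\sigma/2}$. By Lemma \ref{lem:local}(iii), we may replace $y^+$ by $\tilde y$ in \eqref{eq:three} with mean square error at most $Ch^2\vartheta$. Next, for $t\in[h,2h]$,
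\[
|g_y(W_t)-g_y(W_h)-g_{\tilde y}(W_t-W_h)|\le C|W_h||W_t-W_h| .
\]
So $R_{2h}(y)$ is within $Ch^{3/2}$, in $L^2$, of $R^1_h(y)+g_y(W_h)(W_{2h}-W_h)+R_h^2(\tilde y)$. Subtracting conditional expectations given $(B_h,B_{2h})$ yields
\begin{equation}\label{eq:split}
\big\|\Rc_{2h}(y)-\Upsilon-\Rc_h^1(y)-\Rc_h^2(\tilde y)\big\|_2\le Ch^{3/2}.
\end{equation}
The exceptional event is independent of the variables in \eqref{eq:haar} and of $\xi^1,\xi^2,\rho^1,\rho^2$. Setting the $a_j$ to zero on it causes a mean square error of at most $Ch^{5/2}$. Together with \eqref{eq:haar}, this proves \eqref{eq:A}.

Given $(B_h,B_{2h})$, the vector $\Upsilon$ is constant, while $\Rc_h^1(y)$ and $\Rc_h^2(\tilde y)$ are independent and centred. All three have $L^2$ norm at most $Ch$. So \eqref{eq:split} gives
\[
\big|\mathsf C_{2h}(y)-\E\Upsilon\Upsilon^\top-\mathsf C_h(y)-\E\mathsf C_h(\tilde y)\big|\le Ch^{5/2}.
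\]
Each error in \eqref{eq:haar} is uncorrelated with the corresponding conditional mean, $\sum\xi_ja_j^*$ or $a_j^*$. Hence $\E\Upsilon\Upsilon^\top$ is within $Clh^2\vartheta$ of $\sum_{j\le rl}\E a_ja_j^\top$. Exceptional steps change the covariances by at most $Ch^{5/2}$. Applying Lemma \ref{lem:local}(iii) to $\rho^1$, $\rho^2$ and $\rho^c$ gives \eqref{eq:B}.
\end{proof}

Now consider a block of $K$ coarse steps, of total length $H=2Kh$. Let $\cG$ be the $\sigma$-field generated by the following variables on the block:
\begin{itemize}
\item the jumps of $X^l$;
\item the coarse increments of $B$, and all increments of $B$ within exceptional steps;
\item all other coarse inputs except the multipliers $\xi^c_1,\dots,\xi^c_K$.
\end{itemize}
Only the finitely many values used below are actually sampled. The omitted multipliers will be chosen to imitate $\sum_k\Xi_k$.

\begin{alg}[Coupling one block]\label{alg:block}\leavevmode
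\begin{enumerate}
\item \textbf{Input:} the coarse state $y$ and the fine state $y'$.
\item Sample the variables in $\cG$. Compute $Y^\circ_0=y$, $Y^\circ_k=Y^\circ_{k-1}+F_k^\circ(Y^\circ_{k-1})$ and $\rho_k=\rho^c_k(Y^\circ_{k-1})$ for $1\le k\le K$.
\item Sample the remaining fine inputs and the terms $(\xi_{kj},a_{kj})$ of $\Xi_k=\Xi_k(Y^\circ_{k-1})$. Sample a second copy of this array, conditionally independent given $\cG$.
\item Apply Lemma \ref{lem:gauss} to $(\xi_{kj},a_{kj}/h)$, conditionally on $\cG$, to obtain $Z$.
\item Define $(\xi^c_k)_{k\le K}$ by \eqref{eq:lift}, where $A$ has columns $\rho_1,\dots,\rho_K$.
\item \textbf{Output:} the endpoints of the coarse scheme run from $y$ and the fine scheme run from $y'$.
\end{enumerate}
\end{alg}

\begin{prop}\label{prop:mesh}
Repeating Algorithm \ref{alg:block} samples schemes $(l,l)$ and $(l-1,l)$ jointly at expected cost $Cl^2M/h$. From a common starting point, their paths satisfy $\E|Y_k-Y_k'|^2\le Cl^3h\vartheta$ for $k\le n$.
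\end{prop}
\begin{proof}
\emph{Marginals and cost.} Given $\cG$, the rows $k$ of the array are independent. Let $\mathcal H_0$ contain the uniforms that place the stratified points within their cells, and the inputs of the fine $\rho$'s. Let $\mathcal H_j$ also contain the multipliers with index at most $j$. For $j\ge rl$, include all remaining digits of the midpoints. The hypotheses of Lemma \ref{lem:gauss} then hold given $\cG$, with $L=rl+2$. So $Z$, and hence $(\xi_k^c)$, is standard Gaussian given $\cG$. The coarse inputs therefore have the correct law. The fine inputs have not been altered. Each coarse step costs $O(lM+l\log2K)$ in expectation, which gives the stated cost.

\emph{Matching the noises.} Put $\varepsilon^2=l^3h\vartheta$ and
\[
\sV=\sum_{k,j}\E[a_{kj}a_{kj}^\top\mid\cG],\qquad\sV_c=\sum_k\rho_k\rho_k^\top .
\]
In Lemma \ref{lem:gauss} take $\Lambda=1+K^{-1}\sum_{k,j}\E[|a_{kj}/h|^4\mid\cG]$. By \eqref{eq:mom}, $\E\Lambda\le ClM^4$. Since $K^{-1/(2d+3)}=M^{-6}$,
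\[
\E\Big|\sum_k\Xi_k-\sV^{1/2}Z\Big|^2\le Cl^3Kh^2M^{-2}\le CH\varepsilon^2 .
\]
The $k$th summand of $\sV-\sV_c$ depends only on $Y^\circ_{k-1}$ and the $\cG$-variables of step $k$. By \eqref{eq:B}, its conditional mean given the earlier steps is at most $Clh^2\vartheta$. Its $L^2$ norm is at most $Clh^2M^2$. By orthogonality of martingale differences and $\sqrt K\ge M^4$,
\[
\E|\sV-\sV_c|\le Clh^2(K\vartheta+M^2\sqrt K)\le CH\varepsilon^2 .
\]
Now $\sum_k\xi_k^c\rho_k=\sV_c^{1/2}Z$, and $Z$ is independent of $\cG$. Both sums below are centred, so \eqref{eq:PS} gives
\begin{equation}\label{eq:match}
\sum_k\Xi_k-\sum_k\xi^c_k\rho_k=\cO_H(\varepsilon).
\end{equation}

\emph{One block.} Let $Y^f_k$ and $Y^c_k$ be the two schemes after $k$ coarse steps, both started from $y$. The pair $(Y^f,Y^\circ)$ does not involve the $\xi_k^c$, so it is driven by inputs that are independent across steps. By \eqref{eq:A} and Lemma \ref{lem:local}(i), the $k$th increment of $Y^f-Y^\circ$ is
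\[
\Xi_k+\cO_h(|Y^f_{k-1}-Y^\circ_{k-1}|+\varepsilon).
\]
Since $\Xi_k=\cO_h(\sqrt h)$ and $\varepsilon\le C\sqrt h$, Lemma \ref{lem:gron} and \eqref{eq:par} give $\|Y_k^f-Y_k^\circ\|_2\le C\sqrt{Hh}\le C\varepsilon$. A second application of Lemma \ref{lem:gron} gives
\[
Y_K^f=Y_K^\circ+\sum_k\Xi_k+\cO_H(\varepsilon).
\]
The same argument, in the filtration of the coarse inputs alone, gives $Y^c_K=Y_K^\circ+\sum_k\xi^c_k\rho_k+\cO_H(\varepsilon)$. By \eqref{eq:match}, $Y_K^f-Y_K^c=\cO_H(\varepsilon)$.

\emph{All blocks.} By Lemmas \ref{lem:local}(i) and \ref{lem:gron}, starting the fine scheme at $y'$ instead of $y$ changes its increment over the block by $\cO_H(|y-y'|)$. So the difference of the two schemes has block increments $\cO_H(|y-y'|+\varepsilon)$. Integer times are block endpoints by \eqref{eq:par}. Lemma \ref{lem:gron} with step $H$ completes the proof.
\end{proof}

\subsection{Level Differences}

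For $l\ge2$, let $\cD_l$ be the sum of two independent differences $\Phi(Y_{0:n})-\Phi(Y'_{0:n})$. The first uses Proposition \ref{prop:mesh} at level $l$, and the second uses Proposition \ref{prop:jump} at level $l-1$. Put
\[
w_l=l^2M_l2^l,\qquad\lambda=\epsilon_0/20 .
\]

\begin{theorem}\label{thm:level}
For $\varphi\in\mathcal A$, the variable $\cD_l$ has expected cost at most $Cw_l$, and
\[
\E\cD_l=\gamma^l(\varphi)-\gamma^{l-1}(\varphi),\qquad w_l\,\E\cD_l^2\le C\Delta_l^{2\lambda}.
\]
\end{theorem}
\begin{proof}
The two expectations under scheme $(l-1,l)$ cancel. By \eqref{eq:Phi} and the two propositions, $\E\cD_l^2\le Cl^3h\vartheta$. Hence $w_l\E\cD_l^2\le Cl^52^{-\epsilon_0l/8}\le C2^{-2\lambda l}$.
\end{proof}

For comparison, \eqref{eq:old} bounds variance times cost by $C\Delta_l^{(2\wedge\beta)-1}$, which does not decay when $\beta\le1$.

\section{Overall Methodology}\label{sec:method}

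Fix a budget $T\in\mathbb N$. By Theorem \ref{thm:level}, all levels beyond a base level $l_0$ can be sampled with total variance $O(T^{-1}\Delta_{l_0}^{2\lambda})$. We let $l_0$ grow with $T$ and treat the base level through its finite-state version $\bar Y$. In this section $h=\Delta_{l_0}$.

If $\varphi$ depends only on $(\theta,y_n)$, then $\E\Phi(\bar Y_{0:n})$ is found exactly by $n$ matrix--vector products. For a general $\varphi$, the chain $\bar Y$ has too many paths, so we introduce a coarser chain $\check Y$.

Put $\varepsilon=T^{-1/D}$. Partition $\R$ into the $O(1/\varepsilon)$ intervals on which $\lfloor\arctan(x)/\varepsilon\rfloor$ is constant. Let $\mathsf q:\mathsf E\to\mathsf E$ move each coordinate to the lattice point of its interval that is closest to zero. Then $\mathsf q\circ\mathsf q=\mathsf q$ and
\begin{equation}\label{eq:quant}
|\mathsf q(y)-y|\le C\varepsilon(1+|y|^2).
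\end{equation}
Set $\check Y_0=\mathsf q(\bar Y_0)$. Given $(\bar Y_k,\check Y_k)$, run the finite-state scheme from both points for one unit of time with the same inputs, and apply $\mathsf q$ to the second endpoint. This defines a Markov chain $(\bar Y_k,\check Y_k)$, and each component is also Markov. Let
\[
\mathsf w=\sum_{k=0}^n\sd(\bar Y_k,\check Y_k),\qquad\cD_*=\frac{\E\mathsf w}{\mathsf w}\big(\Phi(\bar Y_{0:n})-\Phi(\check Y_{0:n})\big).
\]
We sample $\cD_*$ under the tilted law $d\PP_*=(\mathsf w/\E\mathsf w)\,d\PP$. If $\E\mathsf w=0$, set $\cD_*=0$.

\begin{lem}\label{lem:tables}
There is $A=A(d,r,\alpha)$ such that, after preparing tables at cost $Ch^{-A}$:
\begin{enumerate}
\item[(i)] $\E\Phi(\check Y_{0:n})$ can be computed exactly at cost $CT$;
\item[(ii)] $\cD_*$ can be sampled under $\PP_*$ at bounded cost, it has mean $\E\Phi(\bar Y_{0:n})-\E\Phi(\check Y_{0:n})$, and $|\cD_*|\le C(\varepsilon+h)$.
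\end{enumerate}
\end{lem}
\begin{proof}
The set $\mathsf E$ has at most $Ch^{-5d}$ points. Lemma \ref{lem:round} gives the one-step transition matrix of two copies of the finite-state scheme driven by the same inputs. Squaring it $l_0$ times and applying $\mathsf q$ gives the transition matrix of $(\bar Y_k,\check Y_k)$. The initial law is given by prior masses of boxes. All of this has cost polynomial in $1/h$.

(i) The $\theta$-coordinates of $\check Y$ do not move, and its other coordinates have a fixed initial value. So $\check Y_{0:n}$ has at most $C\varepsilon^{-D}=CT$ possible paths, and we sum over them.

(ii) The law $\PP_*$ is a mixture, over $k$, of the path laws tilted by $\sd(\bar Y_k,\check Y_k)$. Each of these is Markov. For $i<k$, its transition from $x$ to $x'$ at time $i$ is the original one multiplied by $u_{i+1}(x')/u_i(x)$, where
\[
u_i(x)=\E[\sd(\bar Y_k,\check Y_k)\mid(\bar Y_i,\check Y_i)=x].
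\]
The $u_i$, the mixture weights and $\E\mathsf w$ are found by matrix--vector products. Alias tables \cite[Chapter III]{Devroye} then allow each transition to be drawn at bounded cost. The mean of $\cD_*$ is as stated because the difference of the $\Phi$'s vanishes on $\{\mathsf w=0\}$.

By \eqref{eq:Phi}, $|\cD_*|\le C\,\E\mathsf w$, so it remains to bound $\E\mathsf w$. From \eqref{eq:quant}, treating $|y-y'|\ge1$ and $|y-y'|<1$ separately,
\[
\sd(y,\mathsf q(y'))\le\sd(y,y')+C\big(1\wedge\varepsilon(1+|y|^2)\big).
\]
The first bound of Lemma \ref{lem:finite} and $\E|Y_k^l|^2\le C$ give
\[
\E\big[1\wedge(\varepsilon+h)(1+|\bar Y_k|^2)\big]\le C(\varepsilon+h).
\]
With the second bound of that lemma, we obtain
\[
\E\,\sd(\bar Y_{k+1},\check Y_{k+1})\le C\,\E\,\sd(\bar Y_k,\check Y_k)+C(\varepsilon+h).
\]
Since $\sd(\bar Y_0,\check Y_0)\le C\varepsilon$, induction gives $\E\mathsf w\le C(\varepsilon+h)$.
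\end{proof}

At the base level we redefine $\cD_{l_0}=\Phi(Y^{l_0}_{0:n})-\Phi(\bar Y_{0:n})$, with both chains driven by the same inputs. By Lemmas \ref{lem:round} and \ref{lem:finite}, it satisfies the cost and second moment bounds of Theorem \ref{thm:level}.

\begin{alg}[Unbiased estimator of $\gamma(\varphi)$]\label{alg:main}\leavevmode
\begin{enumerate}
\item \textbf{Input:} $\varphi$ and $T$. Set $l_0=\max\{2,\lfloor A^{-1}\log_2T\rfloor\}$ and prepare the tables.
\item \textbf{Part 1.} If $\varphi$ depends only on $(\theta,y_n)$, compute $\widehat\gamma_0=\E\Phi(\bar Y_{0:n})$ exactly. Otherwise let $\widehat\gamma_0$ be $\E\Phi(\check Y_{0:n})$ plus the average of $T$ independent draws of $\cD_*$.
\item \textbf{Part 2.} Independently for $i=1,\dots,T$:
\begin{enumerate}
\item[(i)] draw $l\ge l_0$ with probability $p_l=(1-2^{-\lambda})2^{-\lambda(l-l_0)}$;
\item[(ii)] with probability $1/w_l$, sample $\cD_l$ and set $\mathcal R_i=w_l\cD_l/p_l$; otherwise set $\mathcal R_i=0$.
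\end{enumerate}
\item \textbf{Output:} $\widehat\gamma_T(\varphi)=\widehat\gamma_0+T^{-1}\sum_{i=1}^T\mathcal R_i$.
\end{enumerate}
\end{alg}

\section{Main Theoretical Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:model}--\ref{ass:cost}, there is $c>0$, depending only on $(d,r,\alpha)$, with the following property. For every $T\in\mathbb N$ and $\varphi\in\mathcal A$ there are estimators $\widehat\gamma_T(\varphi)$ and $\widehat\Pi_T(\varphi)$, of expected cost at most $CT$ including all tables, such that
\[
\E\widehat\gamma_T(\varphi)=\gamma(\varphi),\qquad\E\widehat\Pi_T(\varphi)=\Pi(\varphi),
\]
and
\[
\Var\widehat\gamma_T(\varphi)+\Var\widehat\Pi_T(\varphi)\le C\,T^{-1-\min\{c,\,2/D\}} .
\]
If $\varphi$ depends only on $(\theta,y_n)$, the right side can be replaced by $CT^{-1-c}$.
\end{theorem}
\begin{proof}
\emph{The unnormalized expectation.} We use Algorithm \ref{alg:main}. With $h=\Delta_{l_0}$, we have $h^{-A}\le CT$ and $h\le CT^{-1/A}$. So the tables and Part 1 cost at most $CT$. Each $\mathcal R_i$ has bounded expected cost, and by Theorem \ref{thm:level},
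\[
\E\mathcal R_i^2=\sum_{l\ge l_0}\frac{w_l\,\E\cD_l^2}{p_l}\le C\sum_{l\ge l_0}2^{-2\lambda l}2^{\lambda(l-l_0)}\le Ch^{2\lambda}.
\]
In particular $\mathcal R_i$ is integrable. By telescoping and Lemma \ref{lem:local}(iv),
\[
\E\mathcal R_i=\sum_{l\ge l_0}\E\cD_l=\gamma(\varphi)-\E\Phi(\bar Y_{0:n}).
\]
By Lemma \ref{lem:tables}, $\widehat\gamma_T(\varphi)$ is unbiased and
\[
\Var\widehat\gamma_T(\varphi)\le CT^{-1}\big(T^{-2/D}+h^2+h^{2\lambda}\big).
\]
The first two terms are absent when Part 1 is exact. As $\lambda<1$, the claims for $\widehat\gamma_T$ hold with $c=2\lambda/A$.

\emph{The posterior expectation.} Let $z=\gamma(1)$ and $a=C_G^{-n}$, so that $a\le z\le1/a$. Let $\hat z',\hat z'',\hat z_1,\hat z_2,\dots$ be independent copies of $\widehat\gamma_T(1)$. Their variance is at most $CT^{-1-c}$. Put $p=1-a^2/2$. Increasing $T$ to a fixed constant if necessary, we have
\[
\E(1-a\hat z_i)^2\le(1-a^2)^2+CT^{-1}\le p^2 .
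\]
We first estimate $1/z$ crudely by a randomly truncated geometric series, as in \cite{Lyne}. Take an independent $N$ with $\PP(N\ge k)=p^k$, and set
\[
\widehat I=a\sum_{k=0}^Np^{-k}\prod_{i=1}^k(1-a\hat z_i).
\]
The $k$th term, multiplied by $\mathbf 1\{N\ge k\}$, has $L^2$ norm at most $ap^{k/2}$. So $\|\widehat I\|_2\le C$ and $\E\widehat I=a\sum_k(1-az)^k=1/z$. The expected cost is at most $CT$.

To reduce the variance, let $\tilde z=\max\{a,\hat z'\}$ and
\[
\widehat J=\frac{1+(\tilde z-\hat z'')\widehat I}{\tilde z}.
\]
Then $\E[\widehat J\mid\tilde z]=1/z$. By independence and $|\tilde z-z|\le|\hat z'-z|$,
\[
\|\widehat J-1/z\|_2\le C\|\tilde z-z\|_2+C\|\tilde z-\hat z''\|_2\|\widehat I\|_2\le CT^{-(1+c)/2}.
\]
With $\widehat\gamma_T(\varphi)$ drawn independently, $\widehat\Pi_T(\varphi)=\widehat\gamma_T(\varphi)\widehat J$ is unbiased and has the stated variance.
\end{proof}

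The lower bound is Bakhvalov's classical argument \cite{Bakh}, applied to the posterior. It holds for each individual model. Its hypothesis is met when the prior has a density and the SDE has transition densities; the latter is assumed in \cite{RJ}.

\begin{theorem}\label{thm:lower}
Suppose that $\Pi$ has a nonzero absolutely continuous part on $\R^D$. There is $c'>0$ such that the following holds for all $T\ge1$. Let $\widehat\Pi$ be any randomized, adaptive and possibly biased algorithm that has full knowledge of the model and uses, for each $\varphi\in\mathcal A$, at most $T$ evaluations of $\varphi$ in expectation. Then
\[
\sup_{\varphi\in\mathcal A}\E\big(\widehat\Pi(\varphi)-\Pi(\varphi)\big)^2\ge c'\,T^{-1-2/D}.
\]
The same holds for $\gamma$. Hence the rate in Theorem \ref{thm:main} is optimal whenever $d_\theta+nd_y\ge2/c$.
\end{theorem}
\begin{proof}
There are $a>0$ and a set $E$ of positive volume on which $\Pi(dx)\ge a\,dx$. By the Lebesgue density theorem, some cube $Q$ of side at most one has at least three quarters of its volume in $E$. Divide $Q$ into $k^D$ equal subcubes $Q_i$, where $k=\lceil(4T)^{1/D}\rceil$. At least half of them have at least half of their volume in $E$. For these, the function $\varphi_i(x)=\operatorname{dist}(x,Q_i^c)$ satisfies $\Pi(\varphi_i)\ge c_1k^{-D-1}$, with $c_1>0$ independent of $k$.

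Take independent fair signs $\xi_i$ and let $\varphi=\sum_i\xi_i\varphi_i$, which belongs to $\mathcal A$. Condition on the algorithm's randomness and on the values it has seen. The signs of the cubes it has not visited are still independent and fair. The mean square error, averaged over the signs, is therefore at least
\[
\E\sum_{i\text{ not visited}}\Pi(\varphi_i)^2\ge(k^D/2-T)\,c_1^2k^{-2D-2}\ge\tfrac14c_1^2k^{-D-2}.
\]
This proves the bound for $\Pi$. The bound for $\gamma$ follows from $\gamma=\gamma(1)\Pi$.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item[(i)] For the likelihood and for functions of the parameter, root mean square error $\epsilon$ is reached at expected cost $O(\epsilon^{-2/(1+c)})$. Taking $n=1$ and $G_1=1$ gives the same cost for $\E\varphi(Y_1)$. This includes all diffusions with bounded Lipschitz coefficients, in any fixed dimension.
\item[(ii)] Suppose that the dependence on $\theta$ is only measurable, with bounds uniform in $\theta$. One can then draw $\theta$ from the prior, apply the case $d_\theta=0$ with a fixed budget, and average. This gives an unbiased estimator of $\gamma(\varphi)$ with variance $O(T^{-1})$ on any parameter space.
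\item[(iii)] These results concern rates. The exponent $c$ given by the proof is very small, so optimality is proved only for large $n$. The constants may grow exponentially with $n$, and we make no claim of a gain at practical budgets. The best exponent for small $D$, the best exponent for functions of $\theta$ alone, and the case of index two are not settled here.
\end{enumerate}
\end{rem}

\end{document}
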